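# The Price of Precision in the Diagnosis of Finite State Systems: a Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a finite state machine can enter a critical set repeatedly, a diagnoser can in general locate the crossings only within windows of time. This paper determines the cost of making these windows nearly as short as the outputs allow. We consider live, eventually diagnosable machines with $n$ states, $N$ transitions and no silent outputs. Fix $\varepsilon>0$ and let $c=1+\lceil 1/\varepsilon\rceil$. In the worst case, coming within a factor $1+\varepsilon$ of the optimal width takes delay $\Theta(n^c)$, transient $\Theta(n^c)$ and, for a fixed output alphabet, $\Theta(n^c)$ bits of memory. One diagnoser meets all three upper bounds, and it can be designed in time $O(N^c\log N)$. This exponent is also optimal, under the Strong Exponential Time Hypothesis. For the exactly optimal width the three resources become $2^{\Theta(n)}$, so a diagnoser may need doubly exponentially many states. All lower bounds hold with two output symbols.

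## 1. Introduction

Detecting unobserved faults from the outputs of a system is a basic problem in the theory of discrete event systems [16]. For permanent faults, diagnosability is decided in polynomial time by comparing pairs of executions [11], [20], and diagnosers have at most exponentially many states, a size which can be necessary [15]. For faults that recur [12], it also matters when they occurred. De Santis and Di Benedetto [5] make this part of the definition. Their notion of eventual diagnosability involves a delay, an initial transient and an uncertainty radius for the step at which a critical set is crossed. They estimate all three by recursions on pairs of states and bound them by $n^2$.

Their radius compares two indistinguishable executions. A diagnoser, however, has to name a window of time that is correct for all indistinguishable executions at once. We call $\omega^*$ the least window width that a diagnoser can guarantee. The diagnoser of [5], tuned to the least radius, has width at most $2\omega^*$. What does it cost to do better?

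In this paper we show that the answer is governed by the integer $c=1+\lceil1/\varepsilon\rceil$. For live, eventually diagnosable machines without silent outputs, the worst-case costs are as follows.

| | width at most $(1+\varepsilon)\omega^*$, $\varepsilon$ fixed | width $\omega^*$ |
|---|---|---|
| delay | $\Theta(n^c)$ | $2^{\Theta(n)}$ |
| transient | $\Theta(n^c)$ | $2^{\Theta(n)}$ |
| bits of memory, fixed output alphabet | $\Theta(n^c)$ | $2^{\Theta(n)}$ |
| computing the width | $O(N^c\log N)$, and not $O(N^{c-\eta})$ for any $\eta>0$ under SETH | PSPACE-complete |

The first three rows are unconditional. Thus the quadratic bounds of [5] are the first level of a hierarchy. Any guarantee better than $2$ has at least cubic cost, any guarantee better than $3/2$ has at least quartic cost, and so on.

The closest earlier notion is the bounded-delay alarm of Bozzano, Cimatti, Gario and Tonetta [2], which amounts to a window announced at its last step. Tests on pairs of executions for such alarms are studied in [1]. The factor two lost by pairs is the classical gap between the radius and the diameter of information [18], and we claim no novelty for it. For the prediction of a permanent fault, the optimal interval is determined by a pair of states [8]. PSPACE-completeness is known for detection before repair [7] and for codiagnosability [3], where the number of copies of the plant grows with the number of sites. A trade-off between memory and delay in active diagnosis is given in [9]. None of these works, to our knowledge, relates the precision of a diagnoser to its cost as above. Our bounds on computation time use known hardness arguments for the intersection of automata [13], [4], [19].

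The paper is organized as follows. Section 2 defines the width of a diagnoser. Section 3 extends the indistinguishability sets of [5] from pairs to tuples. Section 4 contains the main results and Section 5 two examples. The Appendix treats diagnosers without transient and the alarms of [2].

**Notations.** $[a,b]$ is the set of integers from $a$ to $b$. It is called a *window*, and its *width* is $b-a$. Steps are numbered from $1$. Running times refer to a random access machine.

## 2. Precision of a diagnoser and its relationship with diagnosability

As in [5], a Finite State Machine (FSM) is a tuple $M=(X,X_0,Y,H,\Delta)$, with states $X$, initial states $X_0\ne\emptyset$, output function $H:X\to Y$ and transition relation $\Delta\subset X\times X$. A critical set $\Omega\subset X$ is given. Let $n=|X|$ and $N=|\Delta|$. Throughout, we make the two assumptions of [5].

**Assumption 1.** Every state has a successor. In particular $N\ge n$.

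**Assumption 2.** No output is silent.

Let $\mathcal X$ be the set of infinite executions starting in $X_0$. An execution $x$ *crosses* at step $k$ if $x(k)\in\Omega$. It *avoids* a window if it crosses at none of its steps. Given the outputs up to step $t$, a window in $[1,t]$ is *certain* if no $x\in\mathcal X$ with these outputs avoids it.

**Definition 2.1** ([5, Definition 2.5]). $M$ is *eventually $\Omega$-diagnosable* if there are nonnegative integers $\tau,\delta,\gamma_1,\gamma_2$, with $\gamma_2\le\delta$, such that whenever $x\in\mathcal X$ crosses at $k>\tau$, the window $[\max\{1,k-\gamma_1\},k+\gamma_2]$ is certain at step $k+\delta$. We denote by $\gamma^*$ the least possible value of $\max\{\gamma_1,\gamma_2\}$, or $\infty$ if there is none.

**Definition 2.2.** A *diagnoser* has a set $Z$ of internal states and an initial state $z_0$. At step $t$ it reads the output $y(t)$, moves to $z_t=f_t(z_{t-1},y(t))$, and reports a set $g_t(z_{t-1},y(t))$ of windows in $[1,t]$. It has *width* $w$, *delay* $\delta$ and *transient* $\tau$ if, along every $x\in\mathcal X$:

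1. every reported window has width at most $w$ and contains a crossing of $x$;
2. every crossing at a step $k>\tau$ lies in a window reported by step $k+\delta$.

Its *memory* is $\log_2|Z|$, possibly infinite. The *optimal width* $\omega^*$ is the least width of a diagnoser, over all finite $\delta$ and $\tau$, or $\infty$ if there is none. A diagnoser is *$\varepsilon$-optimal* if its width is at most $(1+\varepsilon)\omega^*$.

Condition 1 says that only certain windows of width at most $w$ are reported. The maps $f_t,g_t$ may depend on $t$, so the clock is free. The midpoints of the reported windows are time stamps with error at most $w/2$. Conversely, time stamps with error $r$ give windows of width at most $2r$. Hence $\omega^*/2$ is the least worst-case error in estimating the set of crossing times.

**Proposition 2.3.** $\gamma^*\le\omega^*\le2\gamma^*$. In particular, $\omega^*$ is finite if and only if $M$ is eventually $\Omega$-diagnosable.

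*Proof.* A diagnoser of width $w$ and delay $\delta$ shows that Definition 2.1 holds with $\gamma_1=\gamma_2=w$ and delay $\max\{\delta,w\}$. Conversely, if Definition 2.1 holds, reporting all certain windows of width at most $\gamma_1+\gamma_2$ gives a diagnoser. ∎

The next construction reduces the number of outputs to two. Let $L\ge\max\{1,\log_2|Y|\}$ be an integer, and give the outputs distinct binary codes of length $L$. Obtain $M^{(L)}$ by replacing each state $q$ with a chain of $L$ states that emits the code of $H(q)$. The last state of the chain is critical if $q\in\Omega$, and the others are not critical.

**Lemma 2.4.**

i) A diagnoser of width $w$ for $M$ yields one of width $Lw$ for $M^{(L)}$.

ii) A diagnoser of width $w$ for $M^{(L)}$ yields one of width $\lfloor w/L\rfloor$ for $M$, with no larger delay, transient or memory.

Hence $\omega^*(M^{(L)})=L\,\omega^*(M)$.

*Proof.* Executions correspond bijectively, and a crossing at $k$ corresponds to a crossing at $Lk$. The first $t$ outputs of $M$ carry the same information as the first $Lt$ outputs of $M^{(L)}$. For i), replace the report $[a,b]$ at step $t$ by $[La,Lb]$ at step $Lt$. For ii), simulate $L$ steps at a time and replace each reported window $I$ by $\{k:Lk\in I\}$. ∎

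## 3. Indistinguishability of several executions

Let $c\ge2$. The graph $G_c$ has as vertices the tuples $q=(q_0,\dots,q_{c-1})$ of states with equal outputs. There is an edge from $q$ to $q'$ if $(q_i,q_i')\in\Delta$ for all $i$. The graph has at most $n^c$ vertices and $N^c$ edges, and its paths are the $c$-tuples of executions with the same output. A path is *initial* if it starts in $X_0^c$. Its *length* is its number of vertices.

### 3.1. The sets $B_c^*$ and $F_c^*$

Let $B_c^*$ be the set of last vertices of arbitrarily long initial paths. Let $F_c^*$ be the set of first vertices of infinite paths. For $c=2$ these are the sets $B^*(S^*)$ and $F^*$ of [5]. Put
$$K_c=\sum_{i=1}^{c}\binom ni\le\min\{n^c,2^n\}.$$

**Lemma 3.1.** If a path of $G_c$ has length greater than $K_c$, its first vertex is in $F_c^*$. If the path is also initial, its last vertex is in $B_c^*$.

*Proof.* There are steps $s<t$ at which the vertices of the path have the same *set* $W$ of components. Let $u$ and $v$ be the output strings on $[1,s]$ and $[s+1,t]$.

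From every state of $W$, some state of $W$ can be reached with output $v$. So every component can be continued from step $s$ with output $vvv\cdots$, which proves the first claim.

Likewise, every state of $W$ is reached from some state of $W$ with output $v$. If the path is initial, every state of $W$ is therefore reached from $X_0$ with output $uv^j$, for every $j$. The vertex at step $t$ is then in $B_c^*$, and so are all later ones. ∎

### 3.2. Confusable families

**Definition 3.2.** A family of $c-1$ pairs $(a_i,b_i)$ of nonnegative integers is *confusable* if, for arbitrarily large $k$, there are $x_0,\dots,x_{c-1}\in\mathcal X$ with the same output such that
$$x_0\text{ crosses at }k,\qquad x_i\text{ avoids }[k-a_i,k+b_i]\quad\text{for all } i\in[1,c-1].\tag{3.1}$$

**Lemma 3.3.** Let $R\ge a_i,b_i$ for all $i$.

i) The family is confusable if and only if, for some $k>R+K_c$, an initial path of length $k+R+K_c$ satisfies (3.1).

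ii) For fixed $c$, confusability can be decided in time $O(N^c+R)$.

*Proof.* i) Necessity follows by truncation. For sufficiency, Lemma 3.1 shows that the vertex at step $k-R$ is in $B_c^*$ and the vertex at step $k+R$ is in $F_c^*$. Keep the part of the path between them, and attach an arbitrarily long initial path before it and an infinite path after it.

ii) Let $U_j$ be the set of vertices $q$ such that $q_i\notin\Omega$ for all $i\geq1$ with $a_i\ge j$. Define $V_j$ in the same way from the $b_i$. Consider the recursions, for $j=R,\dots,0$,
$$P_{R+1}=B_c^*,\quad P_j=succ(P_{j+1})\cap U_j,\qquad Q_{R+1}=F_c^*,\quad Q_j=pre(Q_{j+1})\cap V_j .$$
The set $P_0$ consists of the vertices reached at arbitrarily large steps $k$ by initial paths that respect the avoidance constraints up to step $k$. The set $Q_0$ consists of the vertices from which an infinite path respects them from step $k$ on. So the family is confusable if and only if some $q\in P_0\cap Q_0$ has $q_0\in\Omega$.

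The set $B_c^*$ is obtained from the reachable vertices by repeatedly deleting those with no remaining predecessor. The set $F_c^*$ is obtained from all vertices by repeatedly deleting those with no remaining successor. Both computations take linear time.

Since $succ(B_c^*)\subset B_c^*$ and $U_j\subset U_{j+1}$, induction gives $P_j\subset P_{j+1}$. Keep for each vertex the number of its predecessors in the current set. To pass from $P_{j+1}$ to $P_j$, delete the vertices whose counter is zero and those outside $U_j$, and then update the counters. Each edge is processed once. The set $U_j$ changes at most $c-1$ times, and each change costs one scan of the vertices. The sets $Q_j$ are computed symmetrically. ∎

## 4. Main results

We first characterize the optimal width and construct $\varepsilon$-optimal diagnosers. We then show that none of the resources they use can be reduced in the exponent.

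### 4.1. Characterization of the optimal width

A window of width $s$ can be placed around a crossing in $s+1$ ways, and each placement may be refuted by a different execution. The idea is to merge neighbouring placements into $c-1$ slightly longer windows. Let $h=\lfloor s/(c-1)\rfloor+1$, and let $\mathcal P_{c,s}$ be the family
$$a_i=\min\{s,\,ih-1\},\qquad b_i=\max\{0,\,s-(i-1)h\},\qquad i\in[1,c-1].$$

**Theorem 4.1.** Let $c\ge2$, $s\ge0$ and $w=s+\lfloor s/(c-1)\rfloor$.

i) If $\mathcal P_{c,s}$ is confusable, then $\omega^*>s$.

ii) Otherwise there is a diagnoser with width $w$, with delay and transient $w+K_c$, and with memory at most $n+(2w+K_c)\log_2|Y|$.

In particular, $\omega^*\le s$ if and only if $\mathcal P_{s+2,s}$ is not confusable.

*Proof.* i) Suppose that a diagnoser has width $s$ and transient $\tau$. Take executions satisfying (3.1) with $k>\tau+s$. Along $x_0$ the diagnoser reports a window $I$ containing $k$, and $I\subset[k-a,k+s-a]$ for some $a\in[0,s]$. Since $(c-1)h>s$, there is $i\in[1,c-1]$ with $(i-1)h\le a\le ih-1$. Then $a\le a_i$ and $s-a\le b_i$, so $x_i$ avoids $I$. But $I$ is also reported along $x_i$, a contradiction.

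ii) We have $a_i+b_i\le s+h-1=w$ for all $i$. Put $\delta=\tau=w+K_c$. At step $k+\delta$, for each $k>\tau$, report those windows $[k-a_i,k+b_i]$ that are certain. Condition 1 of Definition 2.2 holds.

Suppose that $x_0$ crosses at $k>\tau$ and none of these windows is certain. Then each of them is avoided by an execution with the same outputs as $x_0$ on $[1,k+\delta]$. By Lemma 3.3 i) with $R=w$, the family is confusable, a contradiction. So condition 2 holds.

The diagnoser stores the last $\delta+w$ outputs, and the set of states possible at the first of those steps given the outputs up to that step. To test a window, it propagates this set along the stored outputs and the current one, deleting critical states at the steps of the window. The window is certain exactly when the set becomes empty. This gives the memory bound. ∎

**Corollary 4.2.** If $\omega^*$ is finite, then $\omega^*\le2n^2$.

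*Proof.* The family $\mathcal P_{2,s}$ is the single pair $(s,s)$. Suppose that $(n^2,n^2)$ is confusable. A witnessing path in $G_2$ repeats a vertex within $[k-n^2,k]$ and within $[k,k+n^2]$. Iterating the two cycles shows that $(s,s)$ is confusable for every $s$, so $\omega^*=\infty$. If $(n^2,n^2)$ is not confusable, apply Theorem 4.1 ii). ∎

### 4.2. Nearly optimal diagnosers

**Theorem 4.3.** Let $\varepsilon>0$ and $c=1+\lceil1/\varepsilon\rceil$. Every eventually $\Omega$-diagnosable FSM has an $\varepsilon$-optimal diagnoser with delay and transient at most $4n^2+K_c$, and memory at most $n+(8n^2+K_c)\log_2|Y|$. For fixed $\varepsilon$, its width and its family of windows can be computed in time $O(N^c\log N)$.

*Proof.* By Corollary 4.2 and Theorem 4.1 i), $\mathcal P_{c,2n^2}$ is not confusable. Regard the value $s=-1$ as confusable, and bisect $[-1,2n^2]$, keeping a confusable lower end and a non-confusable upper end. No monotonicity is needed for this. After $O(\log N)$ applications of Lemma 3.3 ii), we obtain $s$ such that $\mathcal P_{c,s}$ is not confusable, and either $s=0$ or $\mathcal P_{c,s-1}$ is confusable. Hence $s\le\omega^*$. Theorem 4.1 ii) gives a diagnoser of width
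$$w=s+\lfloor s/(c-1)\rfloor\le(1+\varepsilon)\omega^*,$$
and $w\le2s\le4n^2$. ∎

### 4.3. Delay, transient and memory

For $c=1+\lceil1/\varepsilon\rceil$ we have
$$(1+\varepsilon)(c-2)<c-1.\tag{4.1}$$
It therefore suffices to build machines for which width $c-2$ is attainable but expensive. We use $c$ indistinguishable executions that take turns in crossing. A window of $c-1$ steps becomes certain only when one of them is ruled out. Each execution carries one digit of a counter, and they can remain indistinguishable until the counter overflows.

**Theorem 4.4.** Let $c\ge2$, $p\ge2$ and $L\ge3$. There are two FSMs, each with two outputs, at most $13Lcp$ states and $\omega^*\le L(c-2)$, with the following properties.

i) The first is strongly connected. Each of its diagnosers of width less than $L(c-1)$ has delay at least $p^c$ and memory at least $\lfloor p^c/3\rfloor$, whatever its transient.

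ii) Each diagnoser of the second of width less than $L(c-1)$ has transient at least $p^c$, whatever its delay and memory.

*Proof.* By Lemma 2.4 it is enough to construct FSMs $M$ and $M'$ with five outputs, at most $13cp$ states and $\omega^*\le c-2$, and to prove the bounds for diagnosers of width $c-2$.

**Construction.** $M$ has two special states $r_0,r_1$, with outputs $\#_0,\#_1$, and $X_0=\{r_0\}$. After each visit to a special state a *round* begins. The machine secretly chooses a *token* $i\in[0,c-1]$ and sets a digit $d$ to $0$.

Each step of the round is either a *pause*, with output $*$, or a *work step*, whose output is a bit. Two pauses cannot be consecutive. The work steps of the round are numbered $0,1,2,\dots$, and work step $\nu$ is the *turn* of token $\nu\bmod c$. The rules are the following.

- At a work step that is not the turn of its token, the machine outputs either bit.
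- At its turn it takes a carry $e$. This is $1$ if $i=0$, and the bit of the previous work step if $i\geq1$. It outputs $\lfloor(d+e)/p\rfloor$ and replaces $d$ by $(d+e)\bmod p$.
- Token $0$ cannot take its turn if the previous work step of the round had output $1$.
- After any step of the round, the machine may close the round. It moves to $r_0$ if $i=0$, and to $r_1$ if $i\ge1$.

The critical steps are the visits to $r_0$ and $r_1$, the pauses, and the turns of the chosen token.

A state within a round records whether $i=0$, the number of work steps before the next turn, the digit, the last bit (initially $0$), and the kind of the current step (pause, own turn, other work step). Hence there are at most $12cp+2\le13cp$ states. We keep only the reachable ones, so $M$ is live and strongly connected.

The FSM $M'$ differs in two respects: every token closes the round by moving to $r_1$, and the only successor of $r_1$ is $r_1$.

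Call a token *compatible* if it can generate the outputs observed so far in a given round, including the closing symbol if that has appeared. The outputs identify $r_0$ and $r_1$, so different rounds impose independent constraints. Thus a window made of work steps is certain exactly when it contains a turn of every compatible token. In particular:

(A) A window of width at most $c-2$ made of work steps is not certain while all tokens are compatible.

Let $u$ be the string of the $cp^c$ outgoing carries produced when a $c$-digit counter in base $p$ is incremented $p^c$ times, starting from zero. If all tokens are compatible, induction on $\nu$ shows that token $i$ holds digit $i$ of this counter and that the bits of the round follow $u$. The leading digit produces a carry only in the last increment, and token $0$ cannot take the next turn. Therefore:

(B) All tokens are compatible with an unclosed round whose bits form a prefix of $u$. No round with more than $cp^c$ work steps is compatible with all tokens.

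**Width $c-2$ is attainable.** At every step, report all certain windows of width at most $c-2$. Consider a crossing at $k$. If a symbol $*$, $\#_0$ or $\#_1$ occurs within distance $c-2$ of $k$, the window joining that step to $k$ is certain once it has elapsed.

Otherwise $[k-c+2,k+c-2]$ consists of work steps of one round. Suppose that some token $i$ becomes incompatible with this round. Step $k$ is not a turn of $i$. So this interval contains a window of $c-1$ steps that includes $k$ and a turn of every token other than $i$, and that window is certain.

In $M$, by step $k+2cp^c+2$ the round either is closed or has more than $cp^c$ work steps. In both cases some token is incompatible. So $M$ has a diagnoser of width $c-2$ with transient $0$. In $M'$, if $k>2cp^c+2$, the only round already has more than $cp^c$ work steps at step $k$. So $M'$ has a diagnoser of width $c-2$ too.

**Delay.** Fix a diagnoser of width $c-2$ for $M$, with transient $\tau$. Begin all outputs with $\pi=\#_0(*\#_0)^\tau$, so that all later steps exceed $\tau$. Let $\sigma=\#_1*\#_1*\cdots$, and consider the output $\pi u\sigma$.

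Token $1$ is compatible with the round $u\#_1$ and crosses at work step $c+1$. A window of width at most $c-2$ containing this step consists of work steps. By (A) and (B) it cannot be reported before the closing symbol. Hence $\delta\ge cp^c-c-1\ge p^c$.

**Memory.** Let $m=\lfloor p^c/3\rfloor$. Cut the first $3cm$ bits of $u$ into $m$ blocks $S_1S_2S_3$, where each $S_j$ has $c$ bits. Insert one pause into each block, in one of two ways:
$$\text{early: } *S_1S_2S_3,\qquad\qquad\text{late: } S_1S_2*S_3 .$$
This gives $2^m$ strings of equal length, each compatible with all tokens. Suppose that two of them, $v\ne v'$, lead the diagnoser to the same internal state when read after $\pi$. We may assume that some block is early in $v$ and late in $v'$. Number the positions of this block from $0$.

Along $\pi v'\sigma$, token $1$ crosses at position $c+1$. Let $I$ be a reported window containing this step. It lies within positions $[3,2c-1]$, which are work steps. Tokens $1,\dots,c-1$ remain compatible, so $I$ contains a turn of each. As $I$ has at most $c-1$ steps, it consists of the positions $[c+1,2c-1]$.

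By (A), $I$ is reported only after $\pi v'$ has been read. It is therefore also reported along $\pi v\sigma$. There the early pause shifts the work steps by one, so $I$ consists of the turns of tokens $0,\dots,c-2$. Token $c-1$ is compatible with $v\#_1$ and avoids $I$, a contradiction. Hence $|Z|\ge2^m$.

**Transient.** In $M'$, all tokens remain compatible forever with the output $\#_0u\#_1\#_1\cdots$. Token $0$ crosses at the first step of the last increment, which is step $k=cp^c-c+2\ge p^c$. Every window of width at most $c-2$ containing $k$ consists of work steps. By (A) it is never reported, so $\tau\ge k$. ∎

For each of the three resources, define the *worst-case cost* as follows. Minimize the resource over the $\varepsilon$-optimal diagnosers of an FSM, and then maximize over the eventually $\Omega$-diagnosable FSMs with at most $n$ states. For memory, restrict to a fixed output alphabet with at least two symbols.

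**Corollary 4.5.** For fixed $\varepsilon>0$, the worst-case delay, transient and memory of $\varepsilon$-optimal diagnosers are $\Theta(n^{1+\lceil1/\varepsilon\rceil})$. For diagnosers of width exactly $\omega^*$, they are $2^{\Theta(n)}$.

*Proof.* The upper bounds follow from Theorem 4.3, since $c\geq2$ and $K_c\le\min\{n^c,2^n\}$. For the exact width take $\varepsilon<1/(2n^2)$ and use Corollary 4.2.

For the lower bounds, apply Theorem 4.4 with $L=3$. For fixed $\varepsilon$, take $p=\lfloor n/(39c)\rfloor$ and use (4.1). For the exact width, take $p=2$ and $c=\lfloor n/78\rfloor$. ∎

**Remark 4.6.** The lower bounds for fixed $\varepsilon$ are not an effect of rounding. They persist if width $(1+\varepsilon)\omega^*+C$ is allowed, for any constant $C$. Indeed, by (4.1), $(1+\varepsilon)L(c-2)+C<L(c-1)$ for a large enough constant $L$.

### 4.4. Computation time

The Strong Exponential Time Hypothesis (SETH) [10] states that for every $\eta>0$ there is $\ell$ such that satisfiability of $\ell$-CNF formulas with $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$.

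**Theorem 4.7.**

i) Fix $\varepsilon>0$ and $c=1+\lceil1/\varepsilon\rceil$. Under SETH, for no $\eta>0$ is there an algorithm that computes, in time $O(N^{c-\eta})$, a number $w$ with $\omega^*\le w\le(1+\varepsilon)\omega^*$.

ii) Given $M$, $\Omega$ and $s$, deciding whether $\omega^*\le s$ is PSPACE-complete.

Both lower bounds hold for strongly connected, eventually $\Omega$-diagnosable FSMs with two outputs.

*Proof.* **The reduction.** Let $A_0,\dots,A_{c-1}$ be nondeterministic finite automata over an alphabet $\Sigma$, none of which accepts the empty word. We construct an FSM with a critical initial state $r$, whose output is $\#$.

From $r$ the machine secretly chooses $i$ and simulates $A_i$, emitting the letters read. A simulating state records $i$, the state of $A_i$ and the last letter. It is not critical, and it has a transition to $r$. If its state of $A_i$ is accepting, it also has a transition to the first state of a chain
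$$(i,-(c-1))\to\dots\to(i,0)\to\dots\to(i,c-1)\to r .$$
The states $(i,j)$ have a new output $\diamond$. The state $(i,j)$ is critical if and only if $|j|=c-1$ or $j\equiv i\pmod c$. Unreachable states are removed. Every crossing is within distance $c-1$ of a step which the outputs show to be critical, so $\omega^*$ is finite.

Suppose that all $A_i$ accept a word $u$, and consider the periodic output with period $\#u\diamond^{2c-1}$. Every choice of $i$ is possible in every period, and the choice $0$ crosses at chain position $0$. A window of width at most $c-2$ containing this position lies in $|j|\le c-2$ and misses a residue modulo $c$. It is never certain, so $\omega^*\ge c-1$.

Suppose instead that there is no common word. A crossing at $r$ or at an end of a chain is evident from the outputs. A crossing at a position $j\neq0$ is joined to the nearer end of the chain by a certain window of width at most $c-2$. A crossing at position $0$ occurs only for the choice $0$, so the word just read is rejected by some $A_i$ with $i\geq1$. The window of positions $[i-c+1,i-1]$ contains $0$ and every residue except $i$, so it is certain. Hence $\omega^*\le c-2$. Note that no transient is needed, and that each of these windows is certain at its last step.

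After applying Lemma 2.4 there are two outputs, and the two cases become $\omega^*\ge L(c-1)$ and $\omega^*\le L(c-2)$.

**Proof of i).** We use the splitting of variables of [19], as applied to automata in [4]. Take an $\ell$-CNF formula with $v$ variables and $m=O(v^\ell)$ clauses, $m\geq1$. Split the variables into $c$ groups of size at most $\lceil v/c\rceil$, and let $\Sigma=[0,c-1]$.

The automaton $A_i$ guesses an assignment to group $i$ and reads a word of length $m$. It accepts if, whenever the $j$-th letter is $i$, its assignment makes a literal of clause $j$ true. The automata have a common word exactly when the formula is satisfiable.

The resulting FSM has $N\le2^{v/c}v^{O(1)}$ transitions and can be built within a bound of the same form. By (4.1), the number $w$ separates the two cases. An algorithm as in i), where we may assume $\eta<1$, would thus decide satisfiability in time $2^{(1-\eta/c)v}v^{O(1)}$ for every $\ell$. This contradicts SETH.

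**Proof of ii).** Deciding whether a given list of finite automata accepts a common word is PSPACE-complete [13]. Prefixing a letter to all words excludes the empty word, so the reduction proves hardness.

For membership, Corollary 4.2 lets us assume $s\le2n^2$. By Theorem 4.1, it suffices to decide whether $\mathcal P_{s+2,s}$ is confusable. The path of Lemma 3.3 i) can be guessed one vertex at a time, using counters of polynomially many bits. Nondeterministic polynomial space equals PSPACE [17]. ∎

## 5. Examples

**Example 5.1** ($\omega^*=\gamma^*$). In [5, Example 2.10] the critical set is $\{3,4\}$. The machine repeatedly traverses one of the paths $1,2,3$ and $1,4,5$. Both emit the same three outputs, and a different output separates the traversals. Definition 2.1 needs $\gamma_1,\gamma_2\geq1$, which gives windows of width $2$. However, the last two steps of a traversal form a certain window. Hence $\omega^*=\gamma^*=1$.

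**Example 5.2** ($\omega^*$ depends on $c$ executions). Let $M$ be a cycle of $c\geq2$ states with constant output and one critical state. If $X_0=X$, then $\gamma^*=\lfloor c/2\rfloor$ and $\omega^*=c-1$. For odd $c$ this gives $\omega^*=2\gamma^*$. If any one state is removed from $X_0$, then $\omega^*$ drops to $c-2$. Thus all $c$ executions are needed to witness the optimal width, which is the mechanism behind Theorems 4.4 and 4.7.

## 6. Appendix: no transient, and bounded-delay alarms

Let $\omega_0^*$ be the least width of a diagnoser with $\tau=0$. This corresponds to critical diagnosability [5, Definition 2.6].

Call a diagnoser *prompt* if it reports windows only at their last step, and let $d^*$ be the least width of a prompt diagnoser with $\tau=0$. Equivalently, $d^*$ is the least $d$ for which an alarm can be raised within $d$ steps after every crossing, and only within $d$ steps after a crossing. This is the bounded-delay condition of [2], for synchronous observations and a condition on the current state.

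**Proposition 6.1.** Fix $\varepsilon>0$ and $c=1+\lceil1/\varepsilon\rceil$.

i) Consider FSMs with finite $\omega_0^*$, and diagnosers with $\tau=0$ and width at most $(1+\varepsilon)\omega^*_0$. Their worst-case delay and, for a fixed output alphabet, their worst-case memory are $\Theta(n^c)$.

ii) Each of $\omega_0^*$ and $d^*$ can be approximated from above within a factor $1+\varepsilon$ in time $O(N^c\log N)$. Under SETH, this is impossible in time $O(N^{c-\eta})$ for any $\eta>0$.

*Proof.* The lower bounds have already been proved. Indeed $\omega^*\le\omega_0^*\le d^*$. The diagnoser of width $c-2$ built for $M$ in Theorem 4.4 has no transient, and the one in Theorem 4.7 has no transient and is prompt. Lemma 2.4 i) preserves both properties.

For the upper bounds, obtain $M^\iota$ by adding a non-critical state $\iota$ with a new output. It is the only initial state, and its successors are $\iota$ and the states of $X_0$. A diagnoser for $M$ with no transient can be used for $M^\iota$, by starting it when $\iota$ is left. Conversely, take a diagnoser for $M^\iota$ with transient $\tau$. Feed it $\tau+1$ copies of the new output before the outputs of $M$, and shift and truncate its windows. This gives a diagnoser for $M$ with no transient and no larger width, delay or memory. Both operations preserve promptness. In particular $\omega_0^*(M)=\omega^*(M^\iota)$, and Theorem 4.3 gives the claims on $\omega_0^*$.

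For $d^*$ we work in $M^\iota$, allowing any transient. Weaken Definition 3.2 by requiring $x_i$ to have the same outputs as $x_0$ only up to step $k+b_i$.

If $\mathcal P_{c,s}$ is confusable in this sense, then $d^*>s$. In the proof of Theorem 4.1 i), the window $I$ is now reported by step $k+s-a\le k+b_i$, so it is still reported along $x_i$. If $\mathcal P_{c,s}$ is not confusable in this sense, then for every sufficiently late crossing some window $[k-a_i,k+b_i]$ is certain at its last step. Hence $d^*\le s+\lfloor s/(c-1)\rfloor$. The proof of Corollary 4.2 applies unchanged, so a finite $d^*$ is $O(n^2)$.

To test the weakened property, allow components $1,\dots,c-1$ of $G_c$ to move at any time to an absorbing state $\bot$, which is critical and matches every output. The avoidance constraint keeps component $i$ out of $\bot$ up to step $k+b_i$. The new graph has $O(N^c)$ edges, and the algorithm of Lemma 3.3 ii) applies to it. Bisection, as in Theorem 4.3, completes the proof. ∎

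## 7. Conclusions

For live, eventually diagnosable FSMs without silent outputs, a guarantee of $1+\varepsilon$ on the precision of a diagnoser has worst-case cost of degree exactly $1+\lceil1/\varepsilon\rceil$. This holds for the delay, for the transient, for the memory over a fixed output alphabet and, under SETH, for the design time. The pairwise analysis of [5] is the case $\varepsilon\ge1$.

Two questions remain. For growing output alphabets, our bounds on memory differ by a factor $\log|Y|$. Also, the elimination of silent states in [5] changes the number of steps between crossings, so the upper bounds do not transfer directly to machines with silent outputs.
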